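# The average decoding failure probability of quasi-cyclic MDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security proofs for BIKE and related schemes require a small decoding failure probability on average over the keys. We study this average for uniformly random double-circulant parity-check matrices with block size $r$ and column weight $v$, and uniformly random errors of weight $t$. No independence assumption is made.

When $v,t=\Theta(\sqrt r)$, we prove that majority bit-flipping with any number $N\ge 2$ of iterations fails with probability $(\ln\ln\ln r)^{-(1+o(1))v}$.

More generally, let $v,t=\Theta(\lambda)$, $r=O(\lambda^2)$ and $vt/r\le(\frac14-\delta)\ln\lambda$ for a constant $\delta>0$. The failure probability is superpolynomially small in this whole range, but it falls below $2^{-\lambda}$ exactly at the order $r=\Theta(\lambda^2/\ln\ln\ln\lambda)$. For block sizes of smaller order in this range it is $2^{-o(\lambda)}$. This last bound holds for every bit-flipping decoder which never flips against the majority and whose first threshold is at most the mean counter of an erroneous bit. The results are asymptotic and concern unfiltered keys.

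## 1 Introduction

Code-based cryptography is one of the main options for replacing the public key schemes that a quantum computer would break. Quasi-cyclic Moderate Density Parity Check (MDPC) codes [MTSB13] give it short keys and a simple decryption algorithm, and they underlie BIKE [ABB+24]. Their decoder occasionally fails, and the failures reveal the secret key [GJS16]. The proof of chosen-ciphertext security [HHK17, ABB+24] therefore asks for a failure probability of at most $2^{-\lambda}$, where $\lambda$ is the security parameter. This probability is taken over the key as well as over the error.

Tillich [T18] asked how much the key must grow to meet this requirement. He proved that one iteration of bit-flipping corrects $\lfloor v/2s\rfloor$ errors when the columns have weight $v$ and any two of them meet in at most $s$ rows. He then analyzed two iterations, assuming that the decisions of the first one are independent. We answer his question up to a constant factor, without this assumption, for his decoder and the following ensemble.

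**Definition 1 (random quasi-cyclic MDPC code).** A *key* is a pair $(A_0,A_1)$ of independent uniform $v$-subsets of $\mathbb Z_r$. The code has $n=2r$ *positions* $x=(b,i)\in\{0,1\}\times\mathbb Z_r$, where $b$ is the *block*, and $r$ *checks* $z\in\mathbb Z_r$. The checks involving $x$ form the set $\Gamma(x)=i+A_b$. The *error* $E$ is a uniform $t$-subset of the positions, independent of the key.

> **Algorithm 1 (majority bit-flipping).** Repeat $N$ times:
> 1. for every position $x$, compute the *counter* $u(x)$, the number of unsatisfied checks in $\Gamma(x)$;
> 2. flip simultaneously all the positions with $u(x)>v/2$.

Let $P_N$ be the probability that some error remains at the end. We write
$$\kappa=\frac{vt}{r},\qquad \varepsilon=e^{-2\kappa},\qquad L=\ln\lambda,\qquad L_2=\ln L,\qquad L_3=\ln L_2 .$$
Thus $\kappa$ is the mean number of errors per check, and the mean counter of an erroneous position is $(1+\varepsilon+o(\varepsilon))v/2$. Generic decoding attacks lead to choosing $v$ and $t$ proportional to $\lambda$. Throughout the paper $\lambda\to\infty$ and, for some constant $\delta>0$,
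$$v,t=\Theta(\lambda),\qquad \kappa=\Omega(1),\qquad \kappa\le(\tfrac14-\delta)L. \tag{H}$$
The block size therefore ranges from order $\lambda^2/\ln\lambda$ to order $\lambda^2$. It may be prime or not. One of our lower bounds applies to a larger class of decoders, which contains Algorithm 1.

**Definition 2 (standard decoder).** A bit-flipping decoder is *standard* if it never flips a position whose current counter is below $v/2$, and if its first iteration flips simultaneously a set containing all the positions whose counter is at least $(1+\varepsilon)v/2$. Its other choices are free. They may be random or depend on the key and the syndrome, and the number of iterations is unlimited.

Under (H) we obtain the following picture, for all $N\ge2$.

- The failure probability is always at most $\exp(-\lambda^{\Omega(1)})$ (Proposition 1).
- If $\kappa=o(L_3)$, then $P_N=(\kappa/L_3)^{(1+o(1))v}$ (Corollary 1).
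- If $\kappa/L_3\to\infty$, then every standard decoder fails with probability $2^{-o(\lambda)}$ (Theorem 2).

Hence a block size of order $\lambda^2/\ln\lambda$ makes failures invisible to polynomial-time simulations, whereas the level $2^{-\lambda}$ is reached at order $\lambda^2/\ln\ln\ln\lambda$ (Corollary 2). The ratio between these two sizes is unbounded.

The triple logarithm arises as follows. Prescribing one error position costs a factor $e^{O(L)}$ in probability, so we can afford to prescribe $\lambda/L^{2}$ of them. They control a fraction $L^{-O(1)}$ of the checks. Steering one key element towards these checks costs $e^{O(L_2)}$, so we can afford to steer a fraction $L_2^{-2}$ of the key. This minority wins a vote as soon as the other checks contain $\Theta(L_3)$ more errors. Raising their load from $\kappa$ to $\Theta(L_3)$ costs about $(\kappa/L_3)^v$. The upper bound shows that nothing is substantially cheaper.

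Earlier bounds without assumptions treat one iteration for a given matrix [T18, SBBC19], or maximum likelihood decoding [BBC+21]. Estimates for several iterations rely on statistical models or on extrapolation [T18, SV19, SV20, ALM+25, ABPP]. The error floor is usually attributed to errors that overlap a *near-codeword*, that is, a translate of $A_b$ in block $b$ [V21, ALM+25, BBDS26]. An overlap of size $\Omega(v)$ has probability $e^{-\Omega(\lambda\ln\lambda)}$, so by our results these errors are asymptotically negligible in the average over the keys.

The closest work to our lower bound is that of Wang, Wang and Wang [WWW23]. They found that keys and errors gathered in an interval cause many failures, and combined counting with simulations to bound the average failure rate of BIKE from below. We take gathering from them. Our trap uses a three-element version of the near-codewords of [V21].

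Our upper bound follows the two-step plan of [T18]. The independence assumption is replaced by a dense model of the key, obtained by the minimax method of [G10, RTTV08], and by a covering argument in the spirit of [CD16].

## 2 Column intersections and one iteration of bit-flipping

### 2.1 Notation

For a set $R$ of positions, let $\sigma_R(z)=(-1)^{\#\{y\in R\,:\,z\in\Gamma(y)\}}$ and
$$\Phi_R(x)=\sum_{z\in\Gamma(x)}\sigma_R(z).$$
If $R$ is the current error, then $\Phi_R(x)=v-2u(x)$. For $x\in R$ we have $\Phi_R(x)=-\Phi_{R\setminus x}(x)$. Consequently, after an iteration of Algorithm 1,
$$x\text{ is correct if }\Phi_{R\setminus x}(x)>0,\qquad x\text{ is wrong if }\Phi_{R\setminus x}(x)<0. \tag{1}$$

In the *independent model*, the $2v$ points of the key and the errors $y_1,\dots,y_t$ are independent and uniform. With probability at least $e^{-O(\kappa)}$ there is no repetition within $A_0$, $A_1$ or $E$. Conditioning on this event gives the distribution of Definition 1.

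*With overwhelming probability* (w.o.p.) means with probability $1-\exp(-\lambda^{\Omega(1)})$. Besides the Chernoff–Hoeffding bounds, we use McDiarmid's inequality [M89]: if changing one of $k$ independent variables changes $f$ by at most $c$, then $\mathbb P(|f-\mathbb Ef|\ge d)\le2e^{-2d^2/(kc^2)}$.

### 2.2 Counting coincidences

**Lemma 1.** *Let $a_1,\dots,a_k$ be independent random elements of $\mathbb Z_r$, let $S\subseteq\mathbb Z_r$ and let $\mathcal I\subseteq\{1,\dots,k\}$. Let $C_i$ be the event that $a_i\in a_{i'}+S$ for some $i'\ne i$. Suppose that for $i\in\mathcal I$ this event has probability at most $\beta$, whatever the values of the other variables. Then, for any integer $q\ge1$, the probability that at least $4q$ of the events $C_i$, $i\in\mathcal I$, occur is at most $(e\beta k/q)^q$.*

*Proof.* Choose a witness $i'$ for each event that occurs. In a random two-coloring of the indices, $i$ is red and its witness is blue with probability $1/4$. So there are $q$ indices in $\mathcal I$ whose witnesses all lie outside this $q$-set. For a fixed $q$-set, conditioning on the other variables shows that this has probability at most $\beta^q$. There are at most $(ek/q)^q$ such sets. ∎

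**Proposition 1.** *Under (H), $P_N\le P_1\le\exp(-\lambda^{\Omega(1)})$.*

*Proof.* Use the independent model. By Lemma 1 with $|S|=1$ and $\beta=2v/r$, w.o.p. any two columns meet in at most $\lambda^\delta$ checks. For such a key without repetition,
$$\mathbb E\,\Phi_{E\setminus x}(x)=v\bigl(1-(4v-2)/n\bigr)^t=(1+o(1))\varepsilon v,$$
where errors are counted with multiplicity. Moving one error changes this sum by at most $4\lambda^\delta$, and $\varepsilon\ge\lambda^{-1/2+2\delta}$. McDiarmid's inequality and (1) conclude the proof. ∎

## 3 An upper bound for two iterations

We work in the independent model and assume $\kappa\le L_3/7$. An event is *negligible* if its probability is at most $e^{-vL_3}$ for large $\lambda$. Conclusions about the key or the error are only asserted for outcomes without repetition. Put
$$\theta=L_2^{-2/5},\qquad s=\lceil L/\sqrt{L_2}\,\rceil,\qquad h=\lfloor vL_3^2/L\rfloor,\qquad \tau=\lceil v/L^2\rceil .$$
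Note that $hs=o(\theta v)$.

### 3.1 The structure of the key

A large maximum column intersection is not a negligible event. It becomes one if we may discard a few key elements.

**Lemma 2.** *Outside a negligible event, there are subsets $A_b^\circ\subseteq A_b$ with $|A_b\setminus A_b^\circ|\le\theta v$ such that the sets $\Gamma^\circ(b,i)=i+A_b^\circ$ satisfy $|\Gamma^\circ(x)\cap\Gamma(y)|\le s$ for all $x\ne y$.*

*Proof.* Start with $A_b^\circ=A_b$. As long as a pair $x=(b,i)$, $y=(b',i')$ violates the inequality, delete from $A_b^\circ$ exactly $s$ elements lying in $A_{b'}+(i'-i)$.

Suppose that this lasts for $q_0=\lceil\theta v/s\rceil$ steps. Then at least $\theta v$ of the events of Lemma 1 occur, for some $S$ of size at most $q_0$. For a fixed $S$, take $\beta=2vq_0/r=O(\kappa\theta/s)$ and $q=\lfloor\theta v/4\rfloor$. The probability is at most $O(\kappa/s)^q\le e^{-\theta vL_2/5}$. There are only $r^{q_0}=e^{O(\theta v\sqrt{L_2})}$ choices of $S$. ∎

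Next we replace most of the key by a spread-out function taken from a small family. Write $\widehat f(\xi)=\sum_zf(z)e^{-2\pi\mathrm i\xi z/r}$.

**Lemma 3.** *There is a family $\mathcal F$, depending only on $r$ and $v$, of $e^{o(v)}$ functions $p:\mathbb Z_r\to[0,v^{1.1}/r]$ with $\sum_zp(z)\le v+v^{0.9}$, which has the following property. Outside a negligible event there are, for $b=0,1$, a set $B_b\subseteq A_b$ of size at most $h$ and a function $p_b\in\mathcal F$ such that*
$$\max_\xi\bigl|\widehat{\mathbf 1_{A_b\setminus B_b}}(\xi)-\widehat{p_b}(\xi)\bigr|\le v^{0.9}.$$

The proof is in Appendix A.

### 3.2 The first iteration

Given $(p_0,p_1)\in\mathcal F^2$ and $y=(b,i)$, put $\Pi(z,y)=p_b(z-i)$. For $\mathcal S\subseteq\{1,\dots,t\}$ let
$$\Lambda_{\mathcal S}(z)=\sum_{k\in\mathcal S}\Pi(z,y_k),\qquad \Lambda=\Lambda_{\{1,\dots,t\}}.$$
A check $z$ is *light* if $\Lambda(z)\le L_3/6$. Given also $\mathcal S$ and $B_0,B_1\subseteq\mathbb Z_r$, it is *exceptional* if $\Lambda_{\mathcal S}(z)>\theta$ or if $z\in i+B_b$ for some error $(b,i)$.

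**Lemma 4.**

1. *Except with probability at most $(6\kappa/L_3)^ve^{o(v)}$, for all $(p_0,p_1)\in\mathcal F^2$ every position has at least $L_2^{-1/20}v$ light checks.*
2. *Outside a negligible event, for all $(p_0,p_1)\in\mathcal F^2$ and all $\mathcal S,B_0,B_1$ of size at most $h$, every position has at most $\theta v$ exceptional checks.*

*Proof.* Fix the error, the position and the objects quantified over. The $v$ checks of the position are then independent and uniform.

Since $\sum_z\Lambda(z)\le(1+o(1))\kappa r$, the fraction of checks that are not light is at most $\beta=(6+o(1))\kappa/L_3$. The first property therefore fails with probability at most
$$\binom{v}{\lfloor L_2^{-1/20}v\rfloor}\beta^{(1-L_2^{-1/20})v}=(6\kappa/L_3)^ve^{o(v)}.$$
The union bound has $n|\mathcal F|^2=e^{o(v)}$ terms.

There are at most $th+2vh/\theta\le rL^{-0.9}$ exceptional checks. So the second property fails with probability at most $2^ve^{-0.9\theta vL_2}$. This union bound has at most $n|\mathcal F|^22^t(r+1)^{2h}=e^{O(vL_3^2)}$ terms, and $L_3^2=o(\theta L_2)$. ∎

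The following lemma takes the place of the independence assumption. It is proved in Appendix B, by showing that $\sigma_E(z)$ behaves like $e^{-2\Lambda(z)}$ on average over the checks of any $\tau$ positions, once the contribution of each position to its own checks is removed.

**Lemma 5.** *Outside a negligible event, if the conclusions of Lemmas 2, 3 and 4 hold, then fewer than $\tau$ positions $x$ satisfy $\Phi_{E\setminus x}(x)\le0$.*

**Theorem 1.** *Under (H), for $\lambda$ large enough and every $N\ge2$,*
$$P_N\le\left(\frac{7\kappa}{\ln\ln\ln\lambda}\right)^v .$$

*Proof.* There is nothing to prove if $\kappa>L_3/7$. Otherwise suppose that the conclusions of Lemmas 2 to 5 hold. By (1), the error $R$ left by the first iteration has fewer than $\tau$ elements. By Lemma 2, every position $x$ satisfies
$$\Phi_{R\setminus x}(x)\ge v-2(\theta v+s\tau)>0.$$
So the second iteration removes all the errors, and later iterations flip nothing. Hence
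$$P_N\le e^{O(\kappa)}\bigl((6\kappa/L_3)^ve^{o(v)}+4e^{-vL_3}\bigr)\le(7\kappa/L_3)^v .\qquad∎$$

## 4 A matching lower bound for any number of iterations

We treat two cases together: **(a)** $\kappa=o(L_3)$, and **(b)** $\kappa/L_3\to\infty$. We construct a distribution on keys and errors for which the first iteration corrects almost all the original errors, but creates new ones that can never be removed.

### 4.1 A planted model

Fix a constant $\gamma\in(0,1/100)$, on which implicit constants may depend. Let $\omega=\gamma\kappa/L_3$ in case (a) and $\omega=1-10\gamma$ in case (b). Let $W\subset\mathbb Z_r$ be an interval of $\lfloor\omega r\rfloor$ elements centered at $r/2$, and put
$$j=\lfloor\gamma|W|\rfloor,\qquad J=[-j,j],\qquad \ell=|W|/v .$$
Then $W$ is disjoint from $[-4j,4j]$, and $\Omega(\lambda/L)\le\ell\le O(\lambda)$. The other parameters are
$$m_0=\lfloor\ell/L^2\rfloor,\quad M=\lceil L^2L_2\rceil,\quad m=Mm_0,\quad D=\lfloor\ell/L^{28}\rfloor,\quad Q=\lfloor v/L^4\rfloor,\quad \eta=L_2^{-2}.$$
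In particular $m/\ell=L_2+o(1)$. Define
$$Y=\{0,2m,8m\},\qquad X=Y+[0,m),\qquad F=Y+\{0,m_0,\dots,Mm_0\}+[-D,D].$$
We also view $X$ and $F$ as sets of positions in block $0$. The decoder will get stuck on $X$, up to a boundary $F$ that we do not control. We have $|F|=O(\ell/L^{25})$, so $X\setminus F\ne\emptyset$.

Fix $Q$ distinct multiples $\zeta_1,\dots,\zeta_Q$ of $100m$ in $[0,j]$, called *sites*, such that no nonzero difference $\zeta_k-\zeta_{k'}$ occurs more than $Q/L$ times. To see that they exist, draw $2Q$ of the $\Theta(v/L_2)$ available multiples independently. Apply Lemma 1 with $\beta=O(L_2/L^4)$ to every difference, including $0$, and keep $Q$ distinct values. Let $U=\bigcup_k(\zeta_k+[0,D))$.

The *planted model* is as follows. All the random choices, called *seeds*, are independent and uniform.

- $A_0$ has $\lfloor\eta v\rfloor$ *triggers* in $U$, and $\lfloor v/L^2\rfloor$ *triples* $a+Y$ with seed $a\in[-2j,-j]$. Its remaining points are *generic* and are chosen in $W$.
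- For each site $\zeta_k$, $A_1$ has a *comb*. It consists of one point in $\zeta_k+\xi+[0,D)$ for each $\xi\in Y+\{0,m_0,\dots,(M-1)m_0\}$. The remaining points of $A_1$ are *generic* and are chosen in $\mathbb Z_r$.
- $E$ consists of the interval $I=\{1\}\times[0,m_0)$, of $t_1=\lceil5L_3\ell\rceil$ errors chosen in $\{0\}\times J$, and of $t_0=t-t_1-m_0$ errors chosen among all positions.

The combs have $3MQ\le v/L$ points in total. We have $t_1=(5\gamma+o(1))t$ in case (a) and $t_1=o(t)$ in case (b).

**Lemma 6.** *In the planted model there is no repetition with probability at least $\exp(-L^{O(1)})$. Every $(A_0,A_1,E)$ without repetition is at most $\omega^{-v}(\gamma\omega)^{-t_1}e^{o(v)}$ times more likely than under Definition 1.*

*Proof.* The comb points lie in disjoint intervals. Draw them first. Each of the $O(\lambda)$ other seeds then causes a repetition with probability at most $L^{O(1)}/\lambda$. This gives the first claim.

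A given $v$-set has uniform probability at least $v!/r^v$. Let $A_0$ have $v_1$ generic points, $v_2$ triggers and $v_3$ points in triples. The three types lie in disjoint regions, so the planted probability of a given $A_0$ is at most $v_1!\,v_2!\,|W|^{-v_1}|U|^{-v_2}$. The ratio is at most
$$(r/|W|)^{v_1}(r/|U|)^{v_2}r^{v_3}\le\omega^{-v}e^{o(v)},$$
because $r/|U|=L^{O(1)}$ and $\eta L_2\to0$.

With $v_4=3MQ$, the planted probability of a given $A_1$ is at most $\binom v{v_4}(v-v_4)!\,r^{v_4-v}D^{-v_4}$. The ratio is at most $(er/(Dv_4))^{v_4}=L^{O(v/L)}=e^{o(v)}$.

For $E$, the ratio is at most $(n/|J|)^{t_1}n^{m_0}=(\gamma\omega)^{-t_1}e^{o(v)}$. ∎

### 4.2 Entering and staying in the trap

Through the combs, the interval $I$ makes the trigger checks of the positions of $X$ unsatisfied. Meanwhile the $t_1$ gathered errors add noise to their generic checks. This has the following effect, proved in Appendix C.

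**Lemma 7.** *W.o.p. in the planted model, either there is a repetition or*
$$\Phi_{E\setminus x}(x)<0\ \text{ for all }x\in X\setminus F,\qquad \Phi_{E\setminus x}(x)>0\ \text{ for all }x\notin X\cup F.$$
*In case (b), all these quantities moreover have absolute value at least $\varepsilon v$.*

The triples then hold the new error in place, whatever happens on $F$. This is proved in Appendix D.

**Lemma 8.** *W.o.p. in the planted model, $\Phi_R(x)>0$ for every position $x\notin F$ and every set $R$ of positions with $R\,\triangle\,X\subseteq F$.*

**Theorem 2.** *Assume (H).*

*(a) If $\kappa=o(L_3)$, then $P_N\ge(\kappa/L_3)^{(1+o(1))v}$, uniformly in $N$.*

*(b) If $\kappa/L_3\to\infty$, then every standard decoder fails with probability at least $2^{-o(\lambda)}$, uniformly over these decoders.*

*Proof.* With planted probability at least $\exp(-L^{O(1)})$, there is no repetition and the conclusions of Lemmas 7 and 8 hold. Consider such an outcome.

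After the first iteration the error $R$ satisfies $R\,\triangle\,X\subseteq F$. In case (a) this follows from (1). In case (b) every counter outside $F$ is either below $v/2$ or at least $(1+\varepsilon)v/2$, so a standard decoder agrees with Algorithm 1 outside $F$.

By Lemma 8 and induction, no position outside $F$ is ever flipped again. The positions of $X\setminus F$ thus remain wrong. By Lemma 6, the failure probability under Definition 1 is at least $\omega^v(\gamma\omega)^{t_1}e^{-o(v)}$.

In case (a) this is $(\kappa/L_3)^{v+5\gamma t+o(v)}$. In case (b) it is $(1-10\gamma)^ve^{-o(v)}$. Since $\gamma$ is arbitrarily small, the theorem follows. ∎

Theorems 1 and 2 together give the exact exponent.

**Corollary 1.** *Under (H), if $\kappa=o(L_3)$ then $P_N=(\kappa/L_3)^{(1+o(1))v}$, uniformly in $N\ge2$. In particular, if $v,t=\Theta(\sqrt r)$, then*
$$P_N=\exp\bigl(-(1+o(1))\,v\ln\ln\ln\ln r\bigr).$$

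**Corollary 2.** *There are constants $0<c<C$, depending only on the constants in (H), such that the following holds for large $\lambda$ and all parameters satisfying (H).*

- *If $r\ge C\lambda^2/\ln\ln\ln\lambda$, then $P_N\le2^{-\lambda}$ for every $N\ge2$.*
- *If $r\le c\lambda^2/\ln\ln\ln\lambda$, then every standard decoder fails with probability greater than $2^{-\lambda}$.*

*Proof.* The first claim follows from Theorem 1. If no $c$ satisfied the second, there would be a sequence of parameters and standard decoders with $\kappa/L_3\to\infty$ and failure probability at most $2^{-\lambda}$. This contradicts Theorem 2(b). ∎

## 5 Concluding remarks

Unfiltered quasi-cyclic keys of subquadratic size provably reach a failure probability of $2^{-\lambda}$ with two iterations of majority bit-flipping. Within (H), neither more iterations nor another standard decoder can lower the order of the block size that this requires.

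These statements are asymptotic. For the security levels in use we have $L_3<1$, and we draw no conclusion about the parameters of BIKE. Theorem 2(b) shows that a hypothesis of the security proof fails, but we do not derive an attack from it. It does not cover filtered keys, or decoders that begin by flipping one position at a time, such as BF-Max (see [BBDS26]). It would be interesting to know whether these decoders reach $2^{-\lambda}$ on average over all keys with $r=O(\lambda^2/\ln\lambda)$.

## A Proof of Lemma 3

We use Maurey's sampling argument in the following form.

**Lemma 9.** *The convex hull of $O(r)$ vectors of $[-1,1]^{O(r)}$ has a $v^{-0.4}$-net of size $e^{o(v)}$ for the supremum norm.*

*Proof.* Given a convex combination, draw $\lceil v^{0.9}\rceil$ of the vectors according to its weights. By Hoeffding's inequality, their average is within $v^{-0.4}$ of the combination with positive probability. There are $e^{O(v^{0.9}L)}$ such averages. ∎

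Let $\mathcal C$ be the convex hull of the functions $\pm\cos(2\pi\xi z/r)$ and $\pm\sin(2\pi\xi z/r)$, and let $\|g\|_*=\max_{f\in\mathcal C}\sum_zg(z)f(z)$. Then $|\widehat g(\xi)|\le2\|g\|_*$ and $|\sum_zg(z)|\le\|g\|_*$. Put $\Delta=v^{0.1}$.

**The family.** Consider the functions $p:\mathbb Z_r\to[0,\Delta v/r]$ of sum at most $v+v^{0.9}$. Each $p/(2v)$ is a convex combination of $0$ and of point masses. Apply Lemma 9 to the vectors of inner products with the generators of $\mathcal C$. It shows that this set of functions contains a $4v^{0.6}$-net $\mathcal F$ for $\|\cdot\|_*$, of size $e^{o(v)}$.

**A property of the key.** For $f\in\mathcal C$, let $\phi_f=\min(1,\max(0,\Delta f))$, and let $\bar\phi_f$ be its mean over $\mathbb Z_r$. For a uniform $a$ we have $\mathbb E\,\Delta^{\phi_f(a)}\le e^{\Delta\bar\phi_f}$. Since $\Delta\ge e$, Markov's inequality gives
$$\mathbb P\Bigl(\sum_{a\in A_b}\phi_f(a)\ge\Delta v\bar\phi_f+h/3\Bigr)\le\Delta^{-h/3}=e^{-\Omega(vL_3^2)}.$$
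Take a union bound over the net of $\mathcal C$ given by Lemma 9. Passing from $f$ to a nearby net point changes both sides by $O(\Delta^2v^{0.6})=o(h)$. So, outside a negligible event,
$$\sum_{a\in A_b}\phi_f(a)\le\Delta v\bar\phi_f+h/2\qquad\text{for all }f\in\mathcal C\text{ and }b\in\{0,1\}. \tag{2}$$

**The model.** Let $g:A_b\to[0,1]$, extended by zero, and let $p:\mathbb Z_r\to[0,\Delta v/r]$. Put
$$\Psi(g,p;f)=\sum_{a\in A_b}(1-g(a))+\Delta\sum_z(g(z)-p(z))f(z).$$
For every $f\in\mathcal C$, inequality (2) gives
$$\min_{g,p}\Psi=\sum_{a\in A_b}\min(1,\Delta f(a))-\frac{\Delta v}{r}\sum_z\max(0,\Delta f(z))\le h/2 .$$
By the minimax theorem, there is a pair $(g,p)$ with
$$\sum_{a\in A_b}(1-g(a))+\Delta\|g-p\|_*\le h/2 .$$
In particular $\|g-p\|_*=o(v^{0.9})$ and $\sum_zp(z)\le v+v^{0.9}$.

Put each $a\in A_b$ into $B_b$ independently with probability $1-g(a)$. By Hoeffding's inequality, some outcome satisfies $\|\mathbf 1_{A_b\setminus B_b}-g\|_*\le v^{0.6}$. It then has $|B_b|\le h/2+v^{0.6}\le h$. We take for $p_b$ an element of $\mathcal F$ closest to $p$. ∎

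## B Proof of Lemma 5

Fix a key satisfying Lemmas 2 and 3, together with $A_b^\circ$, $B_b$ and $p_b$. For $y=(b,i)$, put $H(z,y)=\mathbf 1_{A_b\setminus B_b}(z-i)$. By Lemma 3 and Parseval's identity, every real function $\psi$ on the checks satisfies
$$\sum_y\Bigl(\sum_z\psi(z)(H-\Pi)(z,y)\Bigr)^2\le2v^{1.8}\|\psi\|_2^2. \tag{3}$$

The function $\Lambda$ is a convex combination of the $n$ functions $t\,\Pi(\cdot,y)$, which are bounded by $\kappa v^{0.1}$. By Lemma 9, there is a family of $e^{o(v)}$ *guesses*, independent of the error, one of which always satisfies
$$\Lambda\le\Lambda^*\le\Lambda+\theta. \tag{4}$$

Fix any guess $\Lambda^*$ and any set $T$ of $\tau$ positions. Let
$$\nu(z)=\frac{\#\{x\in T:z\in\Gamma^\circ(x)\}}{\tau v}.$$
Lemma 2 gives $\|\nu\|_2^2\le1/(\tau v)+s/v^2=O(L^2/v^2)$.

**Revealing the errors.** We reveal $y_1,\dots,y_t$ in order, and either keep or skip each index. Let $\mathcal K_k$ be the set of indices kept up to time $k$, and put
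$$\psi_k(z)=\exp\Bigl(-2\max\bigl(0,\Lambda^*(z)-\Lambda_{\mathcal K_k}(z)\bigr)\Bigr)\prod_{k'\in\mathcal K_k}\bigl(1-2H(z,y_{k'})\bigr).$$
The index $k$ is skipped if $y_k\in T$ or if
$$\Bigl|\sum_z\nu(z)\psi_{k-1}(z)(H-\Pi)(z,y_k)\Bigr|>v^{-1.05}.$$
The function $\psi_{k-1}$ is determined by the earlier errors and is bounded by $1$ in absolute value. By (3) and Markov's inequality, the conditional probability of a skip is at most
$$\tau/n+O\bigl(v^{2.1}\,v^{1.8}\,L^2v^{-2}/n\bigr)\le v^{-0.05}.$$
The probability of more than $h$ skips is therefore at most $2^tv^{-0.05h}=e^{-\Omega(vL_3^2)}$. There are only $n^\tau e^{o(v)}=e^{o(v)}$ pairs $(T,\Lambda^*)$. Outside a negligible event, the set $\mathcal S$ of skipped indices thus has size at most $h$ for all of them.

**The effect of a kept error.** Now choose a guess satisfying (4). The maximum in the definition of $\psi_k$ is then attained by its second argument. For a kept index, writing $H$ and $\Pi$ for their values at $(z,y_k)$, we get
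$$\psi_k-\psi_{k-1}=\psi_{k-1}\bigl((1-2H)e^{2\Pi}-1\bigr)=-2\psi_{k-1}(H-\Pi)+O\bigl(\Pi\,(H+\Pi)\bigr).$$
We have $\Pi=O(L_3v^{-0.9})$. By Cauchy–Schwarz, $\sum_z\nu\,(H+\Pi)=O(Lv^{-1/2})$. So each step changes $\sum_z\nu\psi_k$ by $O(v^{-1.05})$. By Lemma 4(1),
$$\sum_z\nu\psi_t=\sum_z\nu e^{-2\Lambda^*}+O(v^{-0.05})\ge(L_2^{-1/20}-\theta)\,L_2^{-1/3}e^{-2\theta}-O(v^{-0.05}). \tag{5}$$
Since $\frac1{20}+\frac13<\frac25$, the right-hand side divided by $\theta$ tends to infinity.

**Back to the counters.** Let $x\in T$. Discard the following checks of $x$:

- those outside $\Gamma^\circ(x)$, at most $\theta v$ of them;
- the exceptional ones, at most $\theta v$ by Lemma 4(2);
- those in $\Gamma^\circ(x)$ that involve a skipped error other than $x$, at most $hs=o(\theta v)$ by Lemma 2.

Let $z$ be a remaining check. An error at $x$ is always skipped, so the product in $\psi_t(z)$ equals $\sigma_{E\setminus x}(z)$. Moreover $\Lambda^*(z)-\Lambda_{\mathcal K_t}(z)\le\theta+\Lambda_{\mathcal S}(z)\le2\theta$. Hence $\psi_t(z)=\sigma_{E\setminus x}(z)+O(\theta)$, and
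$$\frac1{\tau v}\sum_{x\in T}\Phi_{E\setminus x}(x)=\sum_z\nu\psi_t+O(\theta).$$
This is positive by (5). Every set of $\tau$ positions therefore contains some $x$ with $\Phi_{E\setminus x}(x)>0$. ∎

## C Proof of Lemma 7

Let $\rho(z)=|W\cap(z-J)|/|J|$. For $x=(b,i)$, let $\mathcal N(x)=\{b\}\times(i+Y-Y)$, a set of seven positions.

### C.1 Three properties of the planted key

The following properties hold w.o.p.

**(K1)** *In every interval, the number of generic points of each block is within $v^{2/3}$ of its mean. In particular $|A_0\cap(z-J)|/|J|=(\rho(z)+O(\eta))/\ell$ for all $z$.*

This is Hoeffding's inequality. For the second statement, note that $|J|/\ell=\Theta(v)$ and that only $O(\eta v)$ points are not generic.

**(K2)** *We have $|\Gamma(x)\cap\Gamma(y)|\le\lambda^\delta$ for $y\notin\mathcal N(x)$, and $|\Gamma(x)\cap\Gamma(y)|=O(v/L)$ for all $y\ne x$.*

A common check comes from two key points with a prescribed difference. If they share a seed, they belong to a triple and $y\in\mathcal N(x)$. There are $O(v/L^2)$ such checks. Otherwise the two seeds differ by an element of a prescribed set of bounded size.

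Every seed outside the combs ranges over a set of size at least $\lambda^2/L^{O(1)}$. Lemma 1 thus applies to these seeds with $\beta=L^{O(1)}/\lambda$. For pairs of comb points, apply it to the comb seeds alone, with $\beta=O(1/D)$. In both cases take for $q$ a small multiple of $\lambda^\delta$.

**(K3)** *For every $x=(b,i)\notin F$, all but $O(v/L)$ points $a\in A_b$ satisfy: $\sigma_{I\setminus x}(i+a)=-1$ if and only if $x\in X$ and $a$ is a trigger.*

The points of combs and triples may be counted as exceptions. If $a$ is generic, the check $i+a$ involves a position of $I\setminus x$ only if $a\in a'-i+[0,m_0)$ for another point $a'$ of $A_1$. By Lemma 1 with $\beta=2vm_0/|W|\le2/L^2$, this happens for $O(v/L)$ points.

For the triggers, call a site $\zeta_k$ *spoiled* if the window $i+\zeta_k+(-m_0,D)$ contains a point of $A_1$ outside the comb of $\zeta_k$. These windows are disjoint. On average they contain at most $2Q/L^2$ generic points, hence w.o.p. at most $Q/L$. The comb of another site $\zeta_{k'}$ can meet the window only if $\zeta_{k'}-\zeta_k\in i+(-10m,m)$, which determines this difference. So at most $2Q/L$ sites are spoiled. The triggers are independent of $A_1$, so w.o.p. $O(v/L)$ of them lie at spoiled sites.

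Let $a=\zeta_k+\alpha$ be a trigger at a site that is not spoiled. A comb point $\zeta_k+\xi+\alpha'$ connects the check $i+a$ to $I$ exactly when $i+\alpha-\alpha'\in\xi+[0,m_0)$. Since $|\alpha-\alpha'|<D$ and $i\notin F$, this is equivalent to $i\in\xi+[0,m_0)$. These intervals partition $X$, which proves (K3).

### C.2 The counters

Fix a key without repetition satisfying (K1)–(K3), and a position $x\notin F$. Let $\sigma'(z)$ be the product of the signs contributed to the check $z$ by those of the $t_0+t_1$ random errors that fall outside $\mathcal N(x)$. By (K1),
$$\mathbb E\,\sigma'(z)=\Bigl(1-\frac{4v-O(1)}{n}\Bigr)^{t_0}\Bigl(1-\frac{2\rho(z)+O(\eta)}{\ell}\Bigr)^{t_1}=(1+o(1))\,\varepsilon L_2^{10(\omega-\rho(z))},$$
uniformly in $z$. We used $vt_0/r=\kappa-5\omega L_3+o(1)$ and $\eta L_3\to0$.

If there is no repetition, $\Phi_{E\setminus x}(x)$ is one of the $64$ sums
$$\sum_{z\in\Gamma(x)}\sigma_{I\setminus x}(z)\,\sigma_{\mathcal M}(z)\,\sigma'(z),\qquad \mathcal M\subseteq\mathcal N(x)\setminus x .$$
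By (K2), moving one error changes such a sum by at most $4\lambda^\delta$. By McDiarmid's inequality, the sum is within $\varepsilon v/L$ of its mean except with probability $\exp(-\Omega(\lambda^{2\delta}/L^2))$. Also by (K2), $\sigma_{\mathcal M}(z)=1$ for all but $O(v/L)$ checks of $x$. With (K3) we conclude that, w.o.p. and for all $x\notin F$,
$$\Phi_{E\setminus x}(x)=\varepsilon L_2^{10\omega}\Bigl(\sum_{z\in\Gamma(x)}\pm(1+o(1))L_2^{-10\rho(z)}+O(v/L)\Bigr). \tag{6}$$
The minus sign occurs exactly for the trigger checks of positions $x\in X$.

If $x\notin X$, the bracket is at least $(1-o(1))vL_2^{-10}>0$.

If $x\in X$, its trigger checks lie in $[0,2j]$, where $\rho=0$. Its generic checks lie within $9m=o(j)$ of $W$, where $\rho\ge0.4$. The bracket is then at most
$$-(1-o(1))\eta v+2L_2^{-4}v+O(v/L)\le-\eta v/2 .$$

It remains to bound the absolute values in case (b), where $\omega\ge0.9$. For $x\in X\setminus F$ the last inequality suffices. For $x\notin X\cup F$, observe that every position $(b,i)$ has $\Omega(\eta v)$ checks outside $W$:

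- If $b=1$, this follows from (K1).
- If $b=0$ and $i\in[-2j,2j]$, all the trigger checks lie outside $W$.
- If $b=0$ and $i\notin[-2j,2j]$, then $(i+W)\setminus W$ contains an interval of length $2j$, and (K1) applies.

A check outside $W$ has $\rho\le1/2$. So (6) is $\Omega(\varepsilon L_2^{9-5-2}v)$, which exceeds $\varepsilon v$. ∎

## D Proof of Lemma 8

Fix $R$ and $x=(b,i)\notin F$, and identify $R$ with a subset of $\mathbb Z_r$. Counting points with multiplicity,
$$\sigma_R(z)=\prod_{a'\in A_0}(-1)^{\mathbf 1_R(z-a')}.$$

### D.1 The mean of the counter

Let $a$ be a point of $A_b$ and let $z=i+a$. Given the seed of $a$, the mean of $\sigma_R(z)$ is a product of four factors. The first is the *own sign*, contributed by that seed. The others are the mean signs $\pi_W(z)$, $\pi_U(z)$ and $\pi_Y(z)$ contributed by the other generic points, triggers and triples of $A_0$.

These three factors lie in $[0,1]$, since each seed contributes $-1$ with probability $o(1)$. Moreover:

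- $\pi_Y(z)=1-O(vL^{-2}m/j)=1-o(1)$.
- $\pi_W(z)\ge(1-o(1))L^{-6}$, and $\pi_W(z)=(1+o(1))L^{-6}$ if $z-R\subseteq W$. This follows from $|R|/\ell=3L_2+o(1)$ and $\eta L_2\to0$.
- $\pi_W(z)=1$ if $z-R$ misses $W$, and $\pi_U(z)=1$ if it misses $U$.

**Triples.** Let $b=0$. If $i\notin[-20m,20m]$, the own signs of a triple are all $+1$, so its mean contribution to $\Phi_R(x)$ is nonnegative. If $i\in[-20m,20m]$, then $\pi_W=\pi_U=1$ on its three checks. We claim that at most one own sign is $-1$, so that the triple contributes at least $1-o(1)$.

Recall that $R\subseteq Y+[-D,m+D]$. If some own sign is $-1$, then $i=i_0+2mc$ with $i_0\in[-D,m+D]$ and $c$ an integer. Let $C=\{k\in\{0,1,4\}:i_0+2mk\in R\}$. The negative own signs correspond to the monomials among $Z^c,Z^{c+1},Z^{c+4}$ that appear in
$$(1+Z+Z^4)\sum_{k\in C}Z^k\in\mathbb F_2[Z].$$
If $c\in\{0,1,4\}$, then $x\notin F$ forces $C=\{0,1,4\}$. The product is $1+Z^2+Z^8$, and exactly one of the three monomials appears. If $c\notin\{0,1,4\}$, then $c+\{0,1,4\}$ meets $\{0,1,4\}+\{0,1,4\}=\{0,1,2,4,5,8\}$ in at most one element. This proves the claim.

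**Case 1: $x\notin X$.** All points outside the triples have own sign $+1$. For a generic point, $z-R$ misses $U$ with probability $1-O(Qm/|W|)=1-o(1)$. Hence
$$\mathbb E\,\Phi_R(x)\ge(1-o(1))\,vL^{-6}. \tag{7}$$

**Case 2: $x\in X$.** The triples contribute at least $(1-o(1))v/L^2$. The other points have own sign $-1$. For a generic point, $z-R\subseteq W$ except with probability $O(m/|W|)$. So the generic points contribute at least $-O(vL^{-6})$.

Let $a=\zeta_k+\alpha$ be a trigger. The component of $X\setminus F$ containing $i$ has length greater than $2D$, so $R$ contains $i+[0,D)$ or $i-[0,D)$. Thus $z-R$ contains at least $\min(\alpha+1,D-\alpha)$ elements of $U$. With $v_2=\lfloor\eta v\rfloor$, this gives
$$\pi_U(z)\le\exp\Bigl(-\frac{2(v_2-1)\min(\alpha+1,D-\alpha)}{QD}\Bigr).$$
The average of the right-hand side over $\alpha$ is at most $Q/(v_2-1)$. So the triggers contribute at least $-O(Q)=-O(v/L^4)$. The triples dominate, and (7) holds in this case too.

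### D.2 Concentration

Call a point of $A_b$ *crowded* if more than $L^5$ points of $A_b$ lie within distance $10m$ of it. Let $\widetilde\Phi$ be obtained from $\Phi_R(x)$ by replacing the term of each crowded point by $-1$. Then $\widetilde\Phi\le\Phi_R(x)$.

An interval of length $O(m)$ contains on average $O(L^4)$ points of $A_b$. By the Chernoff bound, a point is crowded with probability $e^{-\Omega(L^5)}$. So (7) also holds for $\mathbb E\,\widetilde\Phi$.

Changing one seed affects its own terms, of which there are at most three. Every other affected term belongs to a point that lies in one of $O(1)$ intervals of length $10m$, and that is not crowded either before the change or after it. Such an interval contains at most $L^5$ points that are not crowded. So $\widetilde\Phi$ changes by $O(L^5)$, and McDiarmid's inequality gives
$$\mathbb P\bigl(\Phi_R(x)\le0\bigr)\le\mathbb P\bigl(\widetilde\Phi\le0\bigr)\le\exp\bigl(-\Omega(v/L^{22})\bigr).$$
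There are at most $n2^{|F|}=\exp(O(v/L^{25}))$ pairs $(R,x)$. A union bound completes the proof. ∎
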